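\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[text={440pt,575pt},centering]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CUT}{\operatorname{CUT}}
\newcommand{\PAR}{\operatorname{PAR}}
\newcommand{\sz}{\operatorname{size}}
\newcommand{\EMTP}{\ensuremath{\mathrm{EMTP}_2}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newtheorem{remark}[thm]{Remark}

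\begin{document}
\title[Realizing the H\"usler--Reiss elliptope via a coalescent]{Probabilistic realizations of the H\"usler--Reiss elliptope via a coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the points of the H\"usler--Reiss elliptope are dependence coefficients of a random vector, and whether the resistance radius $\sigma^2$ is a probability. We answer both questions for variograms $\Gamma$ that are totally positive and have nonnegative resistance curvature. First, $1-\sigma^2(I)$ is the joint tail dependence coefficient of one max-stable vector, for all index sets $I$ simultaneously. Our main result is a coalescent in which $i$ and $j$ merge after mean time $\Gamma_{ij}/4$ and whose mean height is exactly $\sigma^2$. It yields a random partition that separates $i$ and $j$ with probability $\Gamma_{ij}/4$, and the constant $4$ is optimal. We deduce that, in every dimension, the closed convex hull of this part of the elliptope lies between $4$ and $19/4$ times the cut polytope. Without total positivity no such bound exists, even for $\ell_1$-metrics of positive curvature.
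\end{abstract}
\maketitle

\section{Introduction}

The risk that several rivers flood in the same week, or that several assets crash on the same day, is usually reported through a few coefficients. The most common one is the extremal correlation $\chi_{ij}$, the limiting probability that component $i$ is extreme given that component $j$ is. These numbers cannot be prescribed freely. Ordinary correlation matrices fill the Gaussian elliptope, whereas extremal correlation matrices form a polytope that is closely related to the cut polytope \citep{FSS}. Deciding membership in it is NP-complete \citep{JNS}.

A different extremal counterpart of the Gaussian elliptope was proposed by \citet{DER}. They attach to a H\"usler--Reiss variogram $\Gamma$ the set function
$$
\sigma^2(I)=\tfrac12\big(\1^T\Gamma_{I,I}^{-1}\1\big)^{-1},
$$
known as the resistance radius. Their \emph{H\"usler--Reiss elliptope} $\FF_d$ consists of the $d$-variate variograms with $\sigma^2:=\sigma^2(\{1,\dots,d\})\le 1$. They show that $\sigma^2$ is submodular under two sign conditions: extremal total positivity (\EMTP) and nonnegativity of the resistance curvature $\p$. If moreover $\p>0$, its modularity characterizes extremal conditional independence. We write $\FF_d^+$ for the part of $\FF_d$ where the two sign conditions hold. Up to scale, it contains the effective resistance matrix of every connected vertex-transitive graph on $d$ vertices.

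For each $\Gamma\in\FF_d$, the numbers $1-\sigma^2(ij)=1-\Gamma_{ij}/4$ form a correlation matrix with nonnegative entries, as extremal correlations must. In this paper we ask whether they \emph{are} extremal correlations and, more generally, whether $\sigma^2(I)$ is the probability of an event. For $\Gamma\in\FF_d^+$, our first result gives a max-stable vector whose joint tail dependence coefficients are
$$
\chi(I)=1-\sigma^2(I)\quad\text{for all nonempty }I.
$$
The two sign conditions are also necessary if $d=3$ or if $\Gamma$ has a transitive symmetry group; see Theorem~\ref{thm:tail}.

Our main contribution is a coalescent, that is, a random sequence of mergers that turns the partition into singletons into a single block. If $T_{ij}$ is the time at which $i$ and $j$ merge and $T$ is the time of the last merger, then Theorem~\ref{thm:coal} states that
$$
\EE\,T_{ij}=\Gamma_{ij}/4\qquad\text{and}\qquad \EE\,T=\sigma^2,
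$$
and that the common ancestor has law $\p$. Thus $\Gamma$, $\sigma^2$ and $\p$ are three statistics of one random tree. Slicing this tree gives, for each $\Gamma\in\FF_d^+$, a random partition that separates $i$ and $j$ with probability exactly $\Gamma_{ij}/4$. The constant $4$ is optimal.

We then use the coalescent to compare $\FF_d^+$ with the cut polytope. Theorem~\ref{thm:cut} and Corollary~\ref{cor:hull} give
$$
4\CUT_d\ \subseteq\ \overline{\operatorname{conv}}\,\FF_d^+\ \subseteq\ \tfrac{19}{4}\CUT_d\qquad\text{for every }d.
$$
For $3\le d\le6$ the best outer constant is $9/2$. By contrast, no multiple of $\CUT_d$ contains the whole elliptope when $d\ge3$. If the polytope is dilated about its barycenter instead, a factor of order $\log d$ is needed \citep{AMMN}. We also obtain a dimension-free bound when one entry of $\p$ is negative. We do not determine the best constant in $[9/2,19/4]$, and we do not know whether the condition on $\p$ can be dropped from the bound altogether.

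Three earlier lines of work are close to ours. Kirchhoff's formula writes any effective resistance matrix as a nonnegative combination of the cuts defined by two-component spanning forests. Its total weight, however, is at least $d\sigma^2/e$ on the complete graph. Next, the idea of representing a capacity by a measure on paths is classical \citep{Choquet,Sznitman}, and Theorem~\ref{thm:tail} adapts it to $\sigma^2$. For this function, monotonicity and, under the sign conditions, submodularity go back to \citet{Dev22}; see \citet{Dev24} and \citet{Wang} for later work. Finally, mean meeting times of random walks with symmetric hitting times are proportional to resistances \citep[Chapter~14]{AF}, a link that is used in population genetics \citep{McRae}. Combined with a theorem of \citet{Oliveira}, this would give our bounds for $\p>0$ with an unspecified constant, as we explain in Remark~\ref{rem:oliveira}. The new feature of our coalescent is that the network is marginalized after every merger. This makes the identity $\EE\,T=\sigma^2$ exact.

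\subsection*{Outline}
Section~\ref{sec:prelim} collects background on tail dependence coefficients, cuts and variograms. Section~\ref{sec:tail} realizes $1-\sigma^2$ as a tail dependence function. Section~\ref{sec:coal} constructs the coalescent. Section~\ref{sec:geom} contains the comparison with the cut polytope and examines the role of each sign condition.

\subsection*{Notation}
We follow the conventions of \citet{DER}. Thus $[d]=\{1,\dots,d\}$, $AB=A\cup B$ and $\backslash I=[d]\setminus I$, and braces around small sets are dropped. The indicator vector of $S\subseteq[d]$ is $\1_S$, and $p[S]:=\sum_{i\in S}p_i$. Unless stated otherwise, $d\ge2$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tail dependence coefficients, partitions and cuts}
Let $\X=(X_1,\dots,X_d)$ have standard Fr\'echet margins. For nonempty $I\subseteq[d]$, its \emph{tail dependence coefficient} is
$$
\chi(I):=\lim_{u\to\infty}u\,\PP(X_i>u\text{ for all }i\in I),
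$$
provided the limit exists. In particular $\chi_{ij}=\chi(ij)$. We use the following standard construction.

\begin{lemma}[\citealp{ST}]\label{lem:maxlin}
Let $\beta(S)\ge0$ be given for all nonempty $S\subseteq[d]$, with $\sum_{S\ni i}\beta(S)=1$ for each $i$. Then there is a max-stable vector with standard Fr\'echet margins and $\chi(I)=\sum_{S\supseteq I}\beta(S)$ for all nonempty $I$.
\end{lemma}
\begin{proof}
Take $X_i=\max_{S\ni i}\beta(S)Z_S$ with independent standard Fr\'echet variables $Z_S$. Each event $\{\beta(S)Z_S>u\}$ has probability $\beta(S)/u+O(u^{-2})$, and two of them occur together with probability $O(u^{-2})$.
\end{proof}

For a partition $\pi$ of $[d]$, let $\delta_\pi$ be the matrix whose $(i,j)$ entry is $1$ if $\pi$ separates $i$ and $j$, and $0$ otherwise. For $S\subseteq[d]$, the \emph{cut} $\delta_S$ is the matrix whose $(i,j)$ entry is $1$ if $S$ contains exactly one of $i\neq j$, and $0$ otherwise. Note that $\delta_S=\delta_{\backslash S}$ and $\delta_\emptyset=0$.

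\begin{defi}
The \emph{partition polytope} $\PAR_d$ is the convex hull of the matrices $\delta_\pi$, and the \emph{cut polytope} $\CUT_d$ is the convex hull of the matrices $\delta_S$. The \emph{size} of a symmetric matrix $D$ is
$$
\sz(D):=\min\Big\{\sum_S\lambda_S\ :\ D=\sum_S\lambda_S\delta_S,\ \lambda_S\ge0\Big\}\in[0,\infty].
$$
\end{defi}

The size is finite exactly for the $\ell_1$-metrics, and $\sz(D)\le s$ is equivalent to $D\in s\CUT_d$; see \citet{DL}. Assigning the blocks of a partition to two sides by fair coins shows that $\CUT_d\subseteq\PAR_d\subseteq2\CUT_d$. If $D=\EE\,\delta_\Pi$ for a random partition $\Pi$, then $\1\1^T-D$ is an extremal correlation matrix, by Lemma~\ref{lem:maxlin} with $\beta(S)=\PP(S\in\Pi)$. The converse fails; see Remark~\ref{rem:johnson}.

\subsection{Variograms and the H\"usler--Reiss elliptope}
A \emph{variogram} is a symmetric matrix $\Gamma$ with zero diagonal such that $\x^T\Gamma\x<0$ for all nonzero $\x\perp\1$. Each variogram parametrizes a H\"usler--Reiss vector $\Y$, and principal submatrices parametrize its marginals. For nonempty $I\subseteq[d]$, the Fiedler--Bapat identity
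$$
\begin{pmatrix}\Theta(I)&\p(I)\\ \p(I)^T&\sigma^2(I)\end{pmatrix}
=\begin{pmatrix}-\Gamma_{I,I}/2&\1\\ \1^T&0\end{pmatrix}^{-1}
$$
defines the \emph{precision matrix} $\Theta(I)$, the \emph{resistance curvature} $\p(I)$ and the \emph{resistance radius} $\sigma^2(I)$. We omit the argument when $I=[d]$. One has $\sigma^2(i)=0$ and $\sigma^2(ij)=\Gamma_{ij}/4$. Written out in blocks, the identity says that
\begin{equation}\label{eq:FB}
\Theta\1=0,\qquad \1^T\p=1,\qquad \Gamma\p=2\sigma^2\1,\qquad \Theta\Gamma=2\p\1^T-2\,\mathrm{Id}.
\end{equation}
The matrix $\Theta$ is positive semidefinite with kernel spanned by $\1$, so its proper principal submatrices are positive definite.

\begin{lemma}[{\citealp{Fiedler,Dev22}; see \citealp[Proposition~4.1 and Lemma~4.3]{DER}}]\label{lem:schur}
For nonempty $I\subseteq[d]$ and $J=\backslash I$,
\begin{gather*}
\Theta(I)=\Theta_{I,I}-\Theta_{I,J}\Theta_{J,J}^{-1}\Theta_{J,I},\qquad
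\p(I)=\p_I-\Theta_{I,J}\Theta_{J,J}^{-1}\p_J,\\
\sigma^2(I)=\sigma^2-\p_J^T\Theta_{J,J}^{-1}\p_J=\max\big\{\tfrac12\x^T\Gamma_{I,I}\x:\1^T\x=1\big\}.
\end{gather*}
\end{lemma}

Put $P_{ij}:=-\Theta_{ij}/\Theta_{ii}$ for $i\ne j$ and $P_{ii}:=0$. The rows of $P$ sum to one. We define $P(I)$ from $\Theta(I)$ in the same way. For the removal of one index, Lemma~\ref{lem:schur} reads
\begin{equation}\label{eq:onestep}
\sigma^2(\backslash i)=\sigma^2-\frac{p_i^2}{\Theta_{ii}},\qquad p(\backslash i)_j=p_j+p_iP_{ij}\quad(j\ne i).
\end{equation}

The variogram is \EMTP{} if $\Theta_{ij}\le0$ for all $i\ne j$ \citep{REZ}. In this case $\Theta$ is the Laplacian of a connected weighted graph $G$, the matrix $\Gamma$ contains the effective resistances of $G$, and $P$ is the transition matrix of the random walk on $G$.

\begin{defi}
A variogram is \emph{nonnegatively curved} if it is \EMTP{} and $\p\ge0$. We set
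$$
\FF_d:=\{\Gamma:\sigma^2\le1\},\qquad \FF_d^+:=\{\Gamma\in\FF_d:\Gamma\text{ is nonnegatively curved}\}.
$$
\end{defi}

Applying Lemma~\ref{lem:schur} one index at a time shows that marginals inherit the property of being \EMTP, and also that of being nonnegatively curved. By \eqref{eq:FB}, a variogram with constant row sums has $\p=\1/d$. If $G$ is a path, then $\Gamma$ is the distance along the path, $\p$ puts mass $1/2$ on each endpoint, and $4\sigma^2$ is the total length.

We will also refer to extremal conditional independence in the sense of \citet{EH}. For nonempty $C$, the conditional exponent measure density of the coordinates in $\backslash C$ is Gaussian with precision matrix $\Theta_{\backslash C,\backslash C}$. Hence, for nonempty disjoint $A,B,C$,
\begin{equation}\label{eq:CI}
\Y_A\perp_e\Y_B\mid\Y_C\iff\big(\Theta_{\backslash C,\backslash C}^{-1}\big)_{A,B}=0.
\end{equation}

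\begin{ex}[Four-cycle]\label{ex:cycle}
Let $G$ be the cycle with edges $12,23,34,14$, each of weight $5/16$. Then $\Gamma_{12}=12/5$, $\Gamma_{13}=16/5$ and $\p=\1/4$. Up to symmetry, the nonzero values of the resistance radius are
$$
\sigma^2(12)=\tfrac35,\qquad\sigma^2(13)=\tfrac45,\qquad\sigma^2(123)=\tfrac9{10},\qquad\sigma^2(1234)=1.
$$
In particular $\Gamma\in\FF_4^+$.
\end{ex}

\section{Tail dependence via random walks}\label{sec:tail}

Let $\Gamma$ be nonnegatively curved. To each walk $w=(w_0,\dots,w_n)$ in $G$, where $n\ge0$, we give the weight
$$
\mu(w):=p_{w_0}\,P_{w_0w_1}\cdots P_{w_{n-1}w_n}\,\frac{p_{w_n}}{\Theta_{w_nw_n}}\ \ge0.
$$

\begin{lemma}\label{lem:walks}
For nonempty $I\subseteq[d]$, the walks that avoid $I$ have total weight $\sigma^2-\sigma^2(I)$.
\end{lemma}
\begin{proof}
We may assume that $J=\backslash I$ is nonempty. Let $\Delta$ be the diagonal part of $\Theta_{J,J}$, so that $\Theta_{J,J}=\Delta(\mathrm{Id}-P_{J,J})$. Since $G$ is connected, the random walk leaves $J$ almost surely, and so
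\begin{equation}\label{eq:neumann}
\Theta_{J,J}^{-1}=\sum_{n\ge0}(P_{J,J})^n\Delta^{-1}.
\end{equation}
Insert this in $\sigma^2-\sigma^2(I)=\p_J^T\Theta_{J,J}^{-1}\p_J$ and expand the matrix products.
\end{proof}

We call $\Gamma$ \emph{transitive} if the permutations that preserve it act transitively on $[d]$. Stationary variograms on a discrete torus are examples.

\begin{thm}\label{thm:tail}
For $\Gamma\in\FF_d$, consider the following statements.
\begin{enumerate}
\item[(i)] $\Gamma\in\FF_d^+$.
\item[(ii)] There is a max-stable vector with $\chi(I)=1-\sigma^2(I)$ for all nonempty $I\subseteq[d]$.
\item[(iii)] $\sigma^2(ABC)+\sigma^2(C)\le\sigma^2(AC)+\sigma^2(BC)$ for all nonempty disjoint $A,B,C$.
\end{enumerate}
Then \textup{(i)} implies \textup{(ii)}, and \textup{(ii)} implies \textup{(iii)}. If $d\le3$ or $\Gamma$ is transitive, the three statements are equivalent.
\end{thm}
\begin{proof}
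Assume (i). For a nonempty proper subset $S$, let $\beta(S)$ be the total weight of the walks whose set of unvisited vertices is exactly $S$. Put $\beta([d]):=1-\sigma^2\ge0$. By Lemma~\ref{lem:walks},
$$
\sum_{S\supseteq I}\beta(S)=(1-\sigma^2)+(\sigma^2-\sigma^2(I))=1-\sigma^2(I).
$$
This equals $1$ when $I$ is a singleton, so Lemma~\ref{lem:maxlin} gives (ii).

Assume (ii). The right side of (iii) minus its left side equals $\chi(C)-\chi(AC)-\chi(BC)+\chi(ABC)$. By inclusion--exclusion, this is
$$
\lim_{u\to\infty}u\,\PP\Big(\min_{i\in C}X_i>u,\ \min_{i\in A}X_i\le u,\ \min_{i\in B}X_i\le u\Big)\ge0.
$$

Now assume (iii). Every variogram with $d=2$ is nonnegatively curved. For $d=3$, monotonicity of $\sigma^2$ and (iii) give $\Gamma_{ij}\le4\sigma^2(ijk)\le\Gamma_{ik}+\Gamma_{jk}$. So the triangle with squared side lengths $\Gamma_{ij}$ has no obtuse angle, which is the \EMTP{} condition. Such a triangle contains its circumcenter, whose barycentric coordinates are $\p$ \citep{Fiedler}. This proves (i).

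Finally, let $\Gamma$ be transitive with $d\ge3$. Then $\p=\1/d$ and $\Theta$ has a constant diagonal $\theta$. By Lemma~\ref{lem:schur}, statement (iii) for $A=i$, $B=j$ and $C=\backslash ij$ reads
$$
\frac{2}{d^2}\Big(\frac1{\theta+\Theta_{ij}}-\frac1\theta\Big)\ge0.
$$
Positive definiteness of $\Theta_{ij,ij}$ gives $\theta+\Theta_{ij}>0$, and hence $\Theta_{ij}\le0$.
\end{proof}

The vector in (ii) is max-linear, and it is different from the H\"usler--Reiss model with parameter $\Gamma$. Its construction also identifies all cases of equality in (iii).

\begin{cor}\label{cor:equality}
Let $\Gamma$ be nonnegatively curved and let $A,B,C$ be nonempty and disjoint. Then
$$
\sigma^2(AC)+\sigma^2(BC)-\sigma^2(ABC)-\sigma^2(C)
$$
is the total weight of the walks that avoid $C$ and visit both $A$ and $B$. It vanishes if and only if $p[K]=0$ for every component $K$ of $G-C$ that meets both $A$ and $B$.
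\end{cor}
\begin{proof}
The first claim follows from Lemma~\ref{lem:walks} by inclusion--exclusion. A walk in $G$ has positive weight exactly when both its endpoints have positive curvature. Such a walk can visit $A$ and $B$ while avoiding $C$ if and only if some component of $G-C$ meets $A$, $B$ and the support of $\p$.
\end{proof}

\begin{remark}
By \eqref{eq:CI} and \eqref{eq:neumann}, the relation $\Y_A\perp_e\Y_B\mid\Y_C$ holds if and only if no component of $G-C$ meets both $A$ and $B$. For $\p>0$ we thus recover the criterion of \citet[Theorem~4.4]{DER}. That theorem is stated for $\p\ge0$, but its proof of the equality case uses $\p>0$, and strict positivity is needed. On the path with edges $12,23,34$, the sets $A=2$, $B=3$, $C=14$ give equality although $\Theta_{23}\ne0$.
\end{remark}

\begin{ex}
For the four-cycle of Example~\ref{ex:cycle}, the weights in the proof of Theorem~\ref{thm:tail} are, up to symmetry,
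$$
\beta(1)=\tfrac3{10},\qquad\beta(12)=\tfrac15,\qquad\beta(13)=0,\qquad\beta(123)=\tfrac1{10},\qquad\beta(1234)=0.
$$
The zeros $\beta(24)=0$ and $\beta(13)=0$ express $Y_1\perp_eY_3\mid\Y_{24}$ and $Y_2\perp_eY_4\mid\Y_{13}$.
\end{ex}

\section{Random partitions via a coalescent}\label{sec:coal}

In this section we write a nonnegatively curved variogram as the mean of a random ultrametric. We first describe a single merger and then iterate it.

\subsection{Merging two indices}
For $i\ne j$, let $a:[d]\to\backslash i$ send $i$ to $j$ and fix all other indices. We write $\Gamma^{i\to j}$ for the $d\times d$ matrix with entries $\Gamma_{a(u)a(v)}$.

\begin{lemma}\label{lem:merge}
For every variogram and every $i\in[d]$,
$$
\Gamma=\frac{2p_i}{\Theta_{ii}}\,\delta_{i}+\sum_{j\ne i}P_{ij}\,\Gamma^{i\to j}.
$$
\end{lemma}
\begin{proof}
Both sides are symmetric with zero diagonal. They agree outside row and column $i$ because $\sum_jP_{ij}=1$. For $k\ne i$, the last identity in \eqref{eq:FB} gives
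$2p_i=(\Theta\Gamma)_{ik}=\Theta_{ii}\big(\Gamma_{ik}-\sum_jP_{ij}\Gamma_{jk}\big)$,
which is the $(i,k)$ entry of the claim.
\end{proof}

From now on in this section, $\Gamma$ is nonnegatively curved. We choose $i$ at random in such a way that all cuts $\delta_i$ receive the same weight. If $\p>0$, put
$$
h:=\Big(\sum_i\frac{\Theta_{ii}}{p_i}\Big)^{-1},\qquad q_i:=h\,\frac{\Theta_{ii}}{p_i}.
$$
Otherwise put $h:=0$ and let $\q$ be uniform on $\{i:p_i=0\}$. In both cases $\q$ is a probability vector with
\begin{equation}\label{eq:q}
q_ip_i=h\,\Theta_{ii}\quad\text{for all }i.
\end{equation}
For $|I|\ge2$, we define $h(I)$ and $\q(I)$ from $\Gamma_{I,I}$ in the same way. We extend each vector $\p(I)$ by zeros outside $I$.

\begin{lemma}\label{lem:step}
The following relations hold:
\begin{enumerate}
\item[(i)] $\sum_{i\ne j}q_iP_{ij}\,\Gamma^{i\to j}=\Gamma-2h\sum_i\delta_i=\Gamma-4h(\1\1^T-\mathrm{Id})$,
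\item[(ii)] $\sum_iq_i\,\sigma^2(\backslash i)=\sigma^2-h$,
\item[(iii)] $\sum_iq_i\,\p(\backslash i)=\p$,
\item[(iv)] $h\le\sigma^2/(d-1)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), average Lemma~\ref{lem:merge} over $\q$ and use \eqref{eq:q}. By \eqref{eq:onestep} and \eqref{eq:q}, the left side of (ii) is $\sigma^2-h\sum_ip_i=\sigma^2-h$. Likewise, entry $j$ of the left side of (iii) is
$$
\sum_{i\ne j}q_i(p_j+p_iP_{ij})=p_j-q_jp_j-h\sum_{i\ne j}\Theta_{ij}=p_j-h\sum_{i}\Theta_{ij}=p_j.
$$
For (iv) we may assume $\p>0$. Let $\mathbf e_i$ be the $i$th unit vector and $\x=\Gamma\mathbf e_i$. By \eqref{eq:FB} we have $\Theta\x=2(\p-\mathbf e_i)$, so $\mathbf e_i^T\Theta\x=2(p_i-1)$ and $\x^T\Theta\x=4\sigma^2$. The Cauchy--Schwarz inequality for $\Theta$ gives $(1-p_i)^2\le\Theta_{ii}\sigma^2$. A second application of Cauchy--Schwarz yields
\[
\frac{\sigma^2}{h}\ge\sum_i\frac{(1-p_i)^2}{p_i}\ge\frac{\big(\sum_i(1-p_i)\big)^2}{\sum_ip_i}=(d-1)^2.\qedhere
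\]
\end{proof}

\subsection{The resistance coalescent}
\begin{defi}[Resistance coalescent]
We construct random sets $I_k\subseteq[d]$ with $|I_k|=k$ and surjections $a_k:[d]\to I_k$, for $k=d,\dots,1$. We call $a_k(u)$ the \emph{ancestor} of $u$ at stage $k$. Start with $I_d=[d]$ and the identity map $a_d$. Given the stages $d,\dots,k$, where $k\ge2$:
\begin{enumerate}
\item wait for the time $H_k:=h(I_k)$;
\item draw $i$ from $\q(I_k)$, and then draw $j$ from row $i$ of $P(I_k)$;
\item set $I_{k-1}:=I_k\setminus i$, and obtain $a_{k-1}$ from $a_k$ by replacing the value $i$ with $j$.
\end{enumerate}
Let $\Pi_k$ be the partition of $[d]$ into the $k$ fibers of $a_k$. The \emph{coalescence times} and the \emph{height} are
$$
T_{uv}:=\sum_{k=2}^dH_k\,(\delta_{\Pi_k})_{uv},\qquad T:=\sum_{k=2}^dH_k=\max_{u,v}T_{uv}.
$$
\end{defi}

The construction is well defined because every marginal of $\Gamma$ is nonnegatively curved. We can now state our main result.

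\begin{thm}\label{thm:coal}
Let $\Gamma$ be nonnegatively curved. Then its resistance coalescent satisfies
$$
\EE\,T_{uv}=\Gamma_{uv}/4,\qquad\EE\,T=\sigma^2,\qquad\PP(I_1=\{i\})=p_i
$$
for all $u,v,i\in[d]$. Moreover, for $1\le k\le d$, the mean time spent with more than $k$ blocks satisfies
\begin{equation}\label{eq:kingman}
\sum_{l>k}\EE\,H_l\le\frac{d-k}{k(d-1)}\,\sigma^2.
\end{equation}
\end{thm}
\begin{proof}
Let $\Gamma^{(k)}$ be the $d\times d$ matrix with entries $\Gamma_{a_k(u)a_k(v)}$, so that $\Gamma^{(d)}=\Gamma$ and $\Gamma^{(1)}=0$. Write $\EE_k$ for the conditional expectation given the stages $d,\dots,k$. Two indices with the same ancestor at stage $k$ also have the same ancestor at stage $k-1$. For all other pairs we use Lemma~\ref{lem:step}(i), applied to $\Gamma_{I_k,I_k}$. Together with parts (ii) and (iii), this gives
$$
\EE_k\,\Gamma^{(k-1)}=\Gamma^{(k)}-4H_k\delta_{\Pi_k},\qquad
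\EE_k\,\sigma^2(I_{k-1})=\sigma^2(I_k)-H_k,\qquad
\EE_k\,\p(I_{k-1})=\p(I_k).
$$
Take expectations and sum over $k=2,\dots,d$. Since $\sigma^2(I_1)=0$ and $\p(I_1)=\1_{I_1}$, we obtain the three identities.

Put $s_k:=\EE\,\sigma^2(I_k)$, so that the left side of \eqref{eq:kingman} is $\sigma^2-s_k$. By Lemma~\ref{lem:step}(iv),
$$
s_{k-1}\ge\Big(1-\frac1{(k-1)^2}\Big)s_k=\frac{1-1/(k-1)}{1-1/k}\,s_k.
$$
Iterating from $s_d=\sigma^2$ gives $s_k\ge\frac{1-1/k}{1-1/d}\,\sigma^2$, which is \eqref{eq:kingman}.
\end{proof}

\begin{ex}[Kingman's coalescent]
If $\Gamma_{ij}=4$ for all $i\ne j$, then a uniformly chosen pair of blocks merges at each stage, and $H_k=1/\binom k2$. These are the jump chain and the mean waiting times of the coalescent of \citet{Kingman}. Here $\sigma^2=2(1-1/d)$, and \eqref{eq:kingman} is an equality for every $k$. So among all resistance coalescents on $[d]$, Kingman's spends the largest share of its mean height with more than $k$ blocks.
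\end{ex}

\begin{cor}\label{cor:partition}
For every $\Gamma\in\FF_d^+$ there is a random partition $\Pi$ of $[d]$ with
$$
\PP(\Pi\text{ separates }i\text{ and }j)=\Gamma_{ij}/4\quad\text{for all }i,j,
$$
and $\Pi$ has more than $k$ blocks with probability at most $1/k$. In particular $\FF_d^+\subseteq4\PAR_d$. For no $d$ can the constant $4$ be lowered.
\end{cor}
\begin{proof}
Give a partition $\pi$ with $k\ge2$ blocks the probability $\EE[H_k;\Pi_k=\pi]$. These numbers sum to $\EE\,T=\sigma^2\le1$. Put the remaining mass on the partition with one block. Then $\EE\,(\delta_\Pi)_{ij}=\EE\,T_{ij}=\Gamma_{ij}/4$, and the bound on the number of blocks follows from \eqref{eq:kingman}. A path of total length $4$ gives a point of $\FF_d^+$ with an entry equal to $4$, which proves optimality.
\end{proof}

\begin{ex}
For the four-cycle of Example~\ref{ex:cycle} we find $H_4=1/10$ and $H_3=1/5$, while $H_2$ equals $3/5$ or $4/5$ with equal probability. The partition $\Pi$ is a uniformly random rotation of
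$$
1|2|3|4,\qquad 12|3|4,\qquad 12|34,\qquad 123|4,
$$
which are chosen with probabilities $\frac1{10}$, $\frac2{10}$, $\frac3{10}$ and $\frac4{10}$. It separates adjacent vertices with probability $3/5$ and opposite vertices with probability $4/5$, as required.
\end{ex}

\begin{remark}\label{rem:oliveira}
Let $\p>0$. Replacing each $H_k$ by an exponential time with that mean gives a Markov process in which ancestor $i$ merges into $j$ at rate $-\Theta(I)_{ij}/p(I)_i$, where $I$ is the current set of ancestors. One could instead run ordinary coalescing random walks on the fixed graph $G$, with jump rates $-\Theta_{ij}/p_i$. By \eqref{eq:FB}, these walks have mean hitting times $\Gamma_{ij}/2$ and mean meeting times $\Gamma_{ij}/4$. \citet{Oliveira} proved that for reversible chains the mean time to full coalescence is at most a universal multiple of the largest mean hitting time. This gives the inclusion in Corollary~\ref{cor:partition} for $\p>0$, with an unspecified constant in place of $4$.
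\end{remark}

\section{Geometry of the elliptope and the cut polytope}\label{sec:geom}

Every \EMTP{} variogram has finite size. This follows from Kirchhoff's formula, or by induction from Lemma~\ref{lem:merge} applied to an index with $p_i>0$. Indeed, placing $i$ on the same side as $j$ in each cut shows that
\begin{equation}\label{eq:pullback}
\sz(\Gamma^{i\to j})\le\sz(\Gamma_{\backslash i,\backslash i}).
\end{equation}
On the other hand, any representation $\Gamma=\sum_S\lambda_S\delta_S$ of a variogram satisfies
\begin{equation}\label{eq:balance}
\sigma^2=\tfrac12\p^T\Gamma\p=\sum_S\lambda_S\,p[S]\,(1-p[S]).
\end{equation}
This gives the familiar lower bound $\sz(\Gamma)\ge4\sigma^2$. We show that it is nearly attained by every nonnegatively curved variogram.

\subsection{A dimension-free comparison}
In low dimensions we use the known facets of the cut polytope. For $d\le6$, all of them are switchings of hypermetric inequalities \citep[Section~30.6]{DL}. Explicitly, a symmetric matrix $D$ of order $d\le6$ with zero diagonal lies in $\CUT_d$ if and only if
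\begin{equation}\label{eq:facets}
\tfrac12\,\z^TD\z\le\tfrac14(\kappa^2-1)\qquad\text{for all }\z\in\mathbb Z^d\text{ with }\kappa:=\1^T\z\text{ odd}.
\end{equation}

\begin{lemma}\label{lem:six}
If $d\le6$ and $\Gamma$ is a variogram of finite size, then $\sz(\Gamma)\le\frac92\sigma^2$.
\end{lemma}
\begin{proof}
We check \eqref{eq:facets} for $D=\Gamma/(\frac92\sigma^2)$. If $|\kappa|=1$, the inequality is homogeneous and holds for each cut, so it holds for $D$. If $|\kappa|\ge3$, the maximum formula in Lemma~\ref{lem:schur} gives $\frac12\z^T\Gamma\z\le\kappa^2\sigma^2\le\frac98(\kappa^2-1)\sigma^2$, as required.
\end{proof}

In higher dimensions we argue by duality. Let $\Gamma$ be a variogram of finite size $s$, and fix a representation $\Gamma=\sum_{S\in\mathcal S}\lambda_S\delta_S$ with all $\lambda_S>0$ and $\sum_S\lambda_S=s$. Linear programming duality provides a linear functional $W$ on symmetric matrices with
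\begin{equation}\label{eq:dual}
W(\Gamma)=s,\qquad W(\delta_S)\le1\ \text{ for all }S\subseteq[d],\qquad W(\delta_S)=1\ \text{ for }S\in\mathcal S.
\end{equation}
In particular $W(D)\le\sz(D)$ for every $D$. Each set in $\mathcal S$ may be replaced by its complement.

\begin{lemma}\label{lem:dual}
The functional $W$ has the following properties.
\begin{enumerate}
\item[(i)] $\sum_{i\in S}W(\delta_i)\le2$ for every $S$ with $W(\delta_S)=1$.
\item[(ii)] If $s\ge\frac92\sigma^2$, then $\sum_{i\in[d]}W(\delta_i)\le3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Comparing entries shows that $\sum_{i\in S}\delta_i=\sum_{i\in S}\delta_{S\setminus i}-(|S|-2)\,\delta_S$. Applying $W$ gives (i).

For (ii), choose the sets in $\mathcal S$ so that $m_S:=2p[S]-1\ge0$, and put $\boldsymbol\xi_S:=2\cdot\1_S-\1$. Then $m_S=\p^T\boldsymbol\xi_S$ and $\sum_S\lambda_S\boldsymbol\xi_S\boldsymbol\xi_S^T=s\1\1^T-2\Gamma$. Multiplying by $\p$ once and then twice, we obtain from \eqref{eq:FB} that
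$$
\sum_S\lambda_Sm_S\,\boldsymbol\xi_S=b\,\1,\qquad\sum_S\lambda_Sm_S^2=b,\qquad\text{where }b:=s-4\sigma^2\ge s/9>0.
$$
Let $a:=\sum_S\lambda_Sm_S\ge0$. Cauchy--Schwarz gives $a^2\le sb\le9b^2$, so $a\le3b$. The first identity above can be rewritten as $\sum_S\lambda_Sm_S\1_S=\frac12(a+b)\1$. Together with (i), it yields
$$
\frac{a+b}2\sum_{i\in[d]}W(\delta_i)=\sum_S\lambda_Sm_S\sum_{i\in S}W(\delta_i)\le2a.
$$
Hence $\sum_iW(\delta_i)\le4a/(a+b)\le3$.
\end{proof}

\begin{thm}\label{thm:cut}
Every nonnegatively curved variogram on $[d]$ satisfies
$$
4\sigma^2\le\sz(\Gamma)\le K_d\,\sigma^2,\qquad\text{where}\quad
K_d:=\begin{cases}\frac92,&d\le6,\\[2pt]\frac{19}4-\frac5{4(d-1)},&d\ge6.\end{cases}
$$
For $d\ge3$, the constant $K_d$ cannot be replaced by a number below $9/2$.
\end{thm}
\begin{proof}
The lower bound follows from \eqref{eq:balance}, and the upper bound for $d\le6$ is Lemma~\ref{lem:six}. Let $d\ge7$ and assume the upper bound in dimension $d-1$. Since $K_d\ge9/2$, we may suppose that $s=\sz(\Gamma)\ge\frac92\sigma^2$. Take $W$ as in \eqref{eq:dual}. By \eqref{eq:pullback} and the induction hypothesis, $W(\Gamma^{i\to j})\le K_{d-1}\sigma^2(\backslash i)$. We now apply $W$ to one step of the coalescent. Parts (i), (ii) and (iv) of Lemma~\ref{lem:step}, together with Lemma~\ref{lem:dual}(ii), give
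\begin{align*}
s&=2h\sum_iW(\delta_i)+\sum_{i\ne j}q_iP_{ij}\,W(\Gamma^{i\to j})\\
&\le6h+K_{d-1}(\sigma^2-h)\ \le\ \Big(K_{d-1}+\frac{6-K_{d-1}}{(d-1)^2}\Big)\sigma^2.
\end{align*}
The last factor equals $K_d$, because
$$
6-K_d=\frac54\cdot\frac d{d-1}=\frac54\cdot\frac{d-1}{d-2}\Big(1-\frac1{(d-1)^2}\Big)=(6-K_{d-1})\Big(1-\frac1{(d-1)^2}\Big).
$$

For the final claim, every cut separates at most two of the pairs $12,13,23$, so $\sz(\Gamma)\ge\frac12(\Gamma_{12}+\Gamma_{13}+\Gamma_{23})$. The triangle with all $\Gamma_{ij}=3$ has $\sigma^2=1$ and size at least $9/2$. For $d>3$, subdivide one of its edges by $d-3$ new vertices and let them tend to vertex $1$. The graph is a weighted cycle. It is nonnegatively curved, since the diagonal of \eqref{eq:FB} gives $p_i=1-\frac12\sum_{j\ne i}|\Theta_{ij}|\Gamma_{ij}$ and each of the two nonzero summands is at most one. Because $\p$ is a probability vector, $\sigma^2=\frac12\p^T\Gamma\p\le\sigma^2(123)+o(1)=1+o(1)$, while the size is still at least $9/2$.
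\end{proof}

\begin{cor}\label{cor:hull}
For every $d$,
$$
4\CUT_d\subseteq\overline{\operatorname{conv}}\,\FF_d^+\subseteq\tfrac{19}4\CUT_d.
$$
\end{cor}
\begin{proof}
The second inclusion is Theorem~\ref{thm:cut}. For the first, let $S$ be a nonempty proper subset. Take a path of total length $4$ that visits all of $S$ first, and let the length of the edge leaving $S$ tend to $4$. The resulting points of $\FF_d^+$ converge to $4\delta_S$. The zero cut is a limit of rescaled variograms.
\end{proof}

\begin{ex}
\citet[Section~5]{DER} identify $\Gamma\in\FF_d$ with the correlation matrix $R=\1\1^T-\Gamma/2$. For $\Gamma\in\FF_d^+$, Corollary~\ref{cor:hull} says that $\frac{16}{19}R+\frac3{19}\1\1^T$ is the correlation matrix of a vector of symmetric random signs. For the four-cycle of Example~\ref{ex:cycle}, this already holds for $R$, since $\Gamma=\frac85\delta_{12}+\frac85\delta_{14}+\frac45\delta_{13}$ has size $4$.

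More generally, let $\Gamma$ be the resistance matrix of a connected vertex-transitive graph, and let $\bar\Gamma=2\sigma^2$ be the average of its $d^2$ entries. Then there is a random cut that separates each pair $i,j$ with probability exactly $\frac8{19}\Gamma_{ij}/\bar\Gamma$. By \eqref{eq:balance}, no such graph allows a constant above $\frac12$.
\end{ex}

\subsection{The role of the two sign conditions}
We first show that \EMTP{} cannot be replaced by the weaker assumption that $\Gamma$ is an $\ell_1$-metric. The example rests on the known $\ell_1$-rigidity of Johnson graphs \citep[Chapter~21]{DL}; we include the short argument.

\begin{prop}\label{prop:johnson}
Let $n\ge4$ and $d=\binom n2$. There is a variogram on $d$ indices with $\p>0$ and
$$
\sqrt{d/2}\;\sigma^2<\sz(\Gamma)<\infty.
$$
\end{prop}
\begin{proof}
We index by the two-element subsets of $[n]$. Let $S_b$ be the set of pairs containing $b$, and put $D:=\sum_{b\in[n]}\delta_{S_b}$. Consider a nonzero cut $\delta_S$ with positive weight in some representation of $D$. For distinct $a,b,c,x\in[n]$, the vector $\z=\mathbf e_{ab}+\mathbf e_{cx}-\mathbf e_{ac}-\mathbf e_{bx}$ is orthogonal to $\1$, so $\z^T\delta_U\z=-2(\z^T\1_U)^2$ for every set $U$. This vanishes for $U=S_1,\dots,S_n$. Hence $\z^TD\z=0$, and so $\z^T\1_S=0$, that is,
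$$
\1_S(ab)+\1_S(cx)=\1_S(ac)+\1_S(bx).
$$
Since $\delta_S\ne0$, we can choose $a,b,c$ with $ab\in S$ and $ac\notin S$. The relation then forces $bx\in S$ and $cx\notin S$ for all $x\ne b,c$. It also gives $\1_S(xy)+\1_S(bc)=\1_S(bx)+\1_S(cy)=1$ for all distinct $x,y\ne b,c$. Thus $S=S_b$ if $bc\in S$, and $S$ is the complement of $S_c$ otherwise. All these cuts separate the same number of pairs of indices, so $\sz(D)=n$.

For $\varepsilon>0$, the matrix $\Gamma=D+\varepsilon(\1\1^T-\mathrm{Id})$ is a transitive variogram of finite size, and so $\p=\1/d$. As $\varepsilon\to0$, we have $\sigma^2=\frac12\p^T\Gamma\p\to2(1-2/n)$. Moreover $\liminf\sz(\Gamma)\ge n$, because $\CUT_d$ is closed. Since $\sqrt{d/2}<n/2$, any sufficiently small $\varepsilon$ will do.
\end{proof}

\begin{remark}\label{rem:johnson}
In this proof, $\1\1^T-D/4$ is an extremal correlation matrix: take $\beta(S_b)=1/2$ in Lemma~\ref{lem:maxlin}. But $D/4\notin\PAR_d$ for $n>8$, since $\PAR_d\subseteq2\CUT_d$. So for pairs, the conclusion of Corollary~\ref{cor:partition} is strictly stronger than that of Theorem~\ref{thm:tail}.
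\end{remark}

The curvature condition is less rigid. It cannot be dropped from Theorem~\ref{thm:tail}, because $\sigma^2$ is not submodular on the star with three leaves \citep[Example~5.2]{Wang}. The coalescent is also undefined once an entry of $\p$ is negative. A dimension-free bound on the size nevertheless survives one negative entry, of any magnitude.

\begin{thm}\label{thm:root}
If $\Gamma$ is \EMTP{} and $\p$ has at most one negative entry, then $\sz(\Gamma)\le8\sigma^2$.
\end{thm}
\begin{proof}
We use induction on $d$, the case $d=1$ being trivial. Let $o$ be an index with $p_i\ge0$ for all $i\ne o$. Take $\mathcal S$, $\lambda$ and $W$ as in \eqref{eq:dual}, with $o\notin S$ for all $S\in\mathcal S$. Then $p[S]\ge0$ on $\mathcal S$, and \eqref{eq:FB} gives $\sum_S\lambda_S\,p[S]=(\Gamma\p)_o=2\sigma^2>0$. Comparing with \eqref{eq:balance}, we find
$$
\sum_S\lambda_S\,p[S]\,\big(p[S]-\tfrac12\big)=0.
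$$
So some $S\in\mathcal S$ has $p[S]\ge\frac12$. By Lemma~\ref{lem:dual}(i), $\sum_{i\in S}W(\delta_i)\le2\le4p[S]$. Hence there is an index $i\ne o$ with $W(\delta_i)\le4p_i$. Since $p_i\ge0$, the marginal on $\backslash i$ satisfies the hypothesis, by \eqref{eq:onestep}. Lemma~\ref{lem:merge}, \eqref{eq:pullback} and the induction hypothesis now give
\[
\sz(\Gamma)=W(\Gamma)\le\frac{8p_i^2}{\Theta_{ii}}+8\sigma^2(\backslash i)=8\sigma^2.\qedhere
\]
\end{proof}

Finally, the curvature only has to be checked on the biconnected components of $G$, where a bridge counts as a component.

\begin{cor}\label{cor:blocks}
Let $\Gamma$ be \EMTP. If $\p(I)\ge0$ for the vertex set $I$ of each biconnected component of $G$, then $\Gamma\in4\sigma^2\PAR_d$ and $\sz(\Gamma)\le\frac{19}4\sigma^2$. If each such $\p(I)$ has at most one negative entry, then $\sz(\Gamma)\le8\sigma^2$.
\end{cor}
\begin{proof}
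If there is only one component, the claims are Corollary~\ref{cor:partition} after rescaling, Theorem~\ref{thm:cut} and Theorem~\ref{thm:root}. Otherwise there is a partition of $[d]$ into nonempty sets $A$, $B$ and $\{k\}$ with $\Theta_{A,B}=0$. By Lemma~\ref{lem:schur}, $\sigma^2=\sigma^2(Ak)+\sigma^2(Bk)$, and the graphs of $\Theta(Ak)$ and $\Theta(Bk)$ are the subgraphs of $G$ induced on these sets. Resistances add across $k$. Hence $\Gamma$ is the sum of the two matrices obtained from it by merging all of $B$, respectively all of $A$, into $k$. Representations of $\Gamma_{Ak,Ak}$ and $\Gamma_{Bk,Bk}$ by partitions or cuts extend to these two matrices with the same weights. The claims follow by induction on the number of components.
\end{proof}

\begin{remark}
Corollary~\ref{cor:blocks} covers all H\"usler--Reiss tree models, and Lemma~\ref{lem:six} covers all \EMTP{} variograms with $d\le6$. We know of no \EMTP{} variogram with $\sz(\Gamma)>\frac92\sigma^2$. For general \EMTP{} variograms, however, we have not proved any bound on $\sz(\Gamma)/\sigma^2$ that is independent of $d$.
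\end{remark}

\end{document}
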